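# Sparse Logistic Regression Regret: The Catch Is Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online logistic regression with $d$ binary features, at most $s$ of which are active in each example, over a polynomial horizon. Let $H=s\log(ed/s)$. The minimax regret is $O(dH)$, however large the weights of the comparator are. We show that no polynomial-time algorithm attains this rate, assuming that learning parity with noise is hard.

For unrestricted weights and $4\le s\le d^{c}$, with a constant $c>0$, every efficient algorithm has regret $\Omega(dH^2)$. For larger $s$, its regret is $\Omega(d\min\{s^{2-\varepsilon},d\})$. For $s\ge d^{1/2+\varepsilon}$, the best efficient regret is $\Theta(d^2\log d)$, so sparsity gives efficient algorithms no benefit. At $s=d^{1/2+\varepsilon}$, the minimax regret is only $\Theta(d^{3/2+\varepsilon}\log d)$.

The lower bounds cover all improper algorithms and already hold on linearly separable data. They identify a wide range in which the usual Bayesian mixture is polynomially far from minimax, yet optimal among efficient algorithms.

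## 1. Introduction

In many applications of logistic regression, each example is a short list of indicators taken from a very large collection. Click prediction is a standard case (McMahan et al., 2013). An online algorithm sees the active indicators, assigns a probability to the label, and then observes the label. Its *regret* is its cumulative logarithmic loss minus that of the best fixed weight vector.

With $d$ weights bounded by $B$ and horizon $T$, Bayesian mixtures have regret about $\frac d2\log(B^2T)$ (Kakade and Ng, 2005; Shamir, 2020). Shamir's lower bounds tie regret to the richness of the parameter class, but depend more weakly on $B$ than his upper bounds do. For the sparse binary features that motivate his work, it is not clear that $B$ should appear at all. With one binary feature, the estimator of Krichevsky and Trofimov (1981) is efficient and asymptotically minimax, and it needs no bound on the weight. Does it have a counterpart in $d$ dimensions?

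If computation is free, it does. A finite set of examples can separate only finitely many behaviors of the weights at a given precision, so the minimax regret eventually stops growing with $B$. One might expect an efficient algorithm to do as well. The loss is convex, the offline problem is tractable, and the usual posterior is log-concave.

We show that, under standard cryptographic assumptions, this expectation fails. Efficient algorithms keep paying $d\log B$ long after the minimax regret has stopped growing. The gap is unbounded with four active features. It is polynomial in $d$ when the sparsity is $d^\rho$ with $0<\rho<1$.

**Paper Outline:** Section 2 summarizes the results, and Section 3 reviews earlier work. Section 4 gives the model and the assumptions. Section 5 develops the reduction. Sections 6 and 7 state the lower and upper bounds. Proofs are in the appendices.

## 2. Summary of Contributions and Methods

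An example with at most $s$ active features can be described with $H=s\log(ed/s)$ nats. For a polynomial horizon and $B\ge d^2$, standard arguments give two baselines:

- The minimax regret is $\Theta(d\min\{\log B,H\})$.
- A polynomial-time Bayesian mixture has regret $O(d\min\{\log B,d\log s\})$.

Our contributions are lower bounds for all polynomial-time algorithms, based on learning parity with noise (LPN):

- **A square law.** For $4\le s\le d^c$, the regret is $\Omega(d\min\{\log B,H^2\})$.
- **A polynomial gap.** If LPN in dimension $n$ is hard at noise rate $n^{-\delta}$, then for $s=d^{\Omega(1)}$ the regret is $\Omega(d\min\{\log B,s^{1+\delta},d\})$. Any $\delta>0$ gives a polynomial separation.
- **The exact efficient rate.** If $s\ge d^\rho$ with $\rho>1/(1+\delta)$, the best efficient regret is $\Theta(d\min\{\log B,d\log d\})$.
- **Mistake bounds.** The same lower bounds hold for learning halfspaces over sparse binary vectors without label noise.

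**Table 1.** Orders of regret for $B=\infty$, under Assumption A and Assumption B($\delta$) for all $\delta<1$ (Section 4).

| Active features $s$ | Minimax | Efficient: lower bound | Efficient: upper bound |
|---|---|---|---|
| $4$ | $d\log d$ | $d\log^2 d$ | $d^2$ |
| $4\le s\le d^c$ | $dH$ | $dH^2$ | $d^2\log s$ |
| $d^\rho$, $0<\rho\le\frac12$ | $d^{1+\rho}\log d$ | $d^{1+2\rho-\varepsilon}$ | $d^2\log d$ |
| $d^\rho$, $\frac12<\rho<1$ | $d^{1+\rho}\log d$ | $d^2\log d$ | $d^2\log d$ |

The proofs make the algorithm predict the binary digits of $d/2$ target weights. To ask for one digit, an example must subtract all the earlier digits using the other $d/2$ weights. If the digits are random, a sparse example can do this for only about $H$ of them.

We instead generate the digits in blocks, by a noisy linear map modulo a power of two. LPN makes each block unpredictable. Once a block has been presented, we disclose its noise and the carry that was lost in the modular reduction. The modular identity then becomes an identity over the reals, which a dot product can evaluate.

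The same linear map serves all blocks, so one short sum subtracts the linear part of the entire past. An example must still describe the current block, and one carry for each finished block. It has room for a block of about $H$ digits and for about $H$ carries. Each target weight therefore yields about $H^2$ unpredictable labels.

## 3. Related Work

Kakade and Ng (2005) proved logarithmic regret for Bayesian logistic regression. Foster et al. (2018) obtained $O(d\log(BT))$ by improper prediction. Shamir (2020) gave upper and lower bounds under several norms in growing dimension. Faster algorithms were developed by Jézéquel et al. (2020) and Di Gennaro et al. (2026). Shamir and Szpankowski (2021) studied approximate mixtures for sparse features.

When the examples are known in advance, the dependence on $B$ can be removed (Qian et al., 2024; Drmota et al., 2026; Chardon et al., 2026). The algorithm of Qian et al. takes time exponential in $d$ in the worst case. Our minimax baseline is a finite-domain instance of the same phenomenon.

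For halfspaces on $\{0,1\}^d$, halving makes $O(d^2)$ mistakes (Littlestone, 1988). Maass and Turán (1994) gave a polynomial-time algorithm with $O(d^2\log d)$ mistakes and an unconditional $\Omega(d^2)$ lower bound. Extracting the digits of weights by threshold queries is a classical device from this literature.

The closest hardness results concern different problems. Daniely et al. (2013) proved a computational gap for *agnostic* learning of halfspaces over sparse vectors, where the offline problem is itself hard. Blum (1994) and Servedio (2000) proved separations for concept classes defined through cryptographic primitives. Our delayed disclosure of information about past labels follows the spirit of Blum's construction. Wu (2026) proved lower bounds for realizable transductive learning in an oracle model. Here the class consists of all linear predictors, linear programming fits the hard data perfectly, and the algorithm is restricted only in running time.

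Two further ingredients have known sources. Lemma 1 is a version of the reduction from binary LPN to LPN modulo a power of two (Liu et al., 2024). The last logarithmic factor in Theorem 4 uses disjoint recovery sets, as in codes for private information retrieval (Fazeli et al., 2015). That threshold functions can need weights of size $2^{\Omega(d\log d)}$ is due to Håstad (1994).

## 4. Problem Formulation, Notation and Definitions

Logarithms are natural unless a base is shown. We write $[q]=\{0,\dots,q-1\}$. Examples belong to
$$\mathcal X=\{x\in\{0,1\}^d:\|x\|_1\le s\},\qquad \log|\mathcal X|\le H=s\log(ed/s).$$

In round $t$, an algorithm $\mathcal A$ sees the past and $x_t$, and assigns probabilities to $y_t\in\{-1,1\}$. Its total logarithmic loss on $S_T=((x_t,y_t))_{t\le T}$ is $L(\mathcal A,S_T)$. A weight vector has loss
$$L(\theta,S_T)=\sum_t\log\big(1+e^{-y_t\langle x_t,\theta\rangle}\big).$$
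Define
$$\mathcal R(\mathcal A)=\max_{S_T}\Big[\mathbb E\,L(\mathcal A,S_T)-\inf_{\|\theta\|_\infty\le B}L(\theta,S_T)\Big],\qquad \mathcal R^*=\inf_{\mathcal A}\mathcal R(\mathcal A).$$
The expectation is over the coins of $\mathcal A$.

Throughout, $d\to\infty$, and $s,B,T$ are functions of $d$ with
$$4\le s\le d,\qquad d^2\le B\le\infty,\qquad d^3\le T\le d^{O(1)}.$$
A finite $B$ is taken to be an integer. For $B\ge d^3$, the rates also hold under $L_1$ and $L_2$ constraints, since those balls lie between the cubes of radii $B/d$ and $B$.

An algorithm is *efficient* if it is computed by randomized Boolean circuits of size $d^{O(1)}$. This includes all randomized polynomial-time algorithms.

**Hardness assumptions.** Fix a distribution $\mathcal D$ on $\{0,1\}^n$ and a noise rate $\eta$, and draw a uniform secret $\sigma\in\{0,1\}^n$. An *LPN sample* is
$$(a,\ \langle a,\sigma\rangle+\nu \bmod 2),\qquad a\sim\mathcal D,\quad \nu\sim\mathrm{Bernoulli}(\eta).$$
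In a *reference sample*, the last entry is an independent fair bit. The *advantage* of a circuit is the absolute difference between its acceptance probabilities on lists of the two kinds. The problem is *hard* if every polynomial-size circuit family has advantage at most $1/2$ for all large $n$.

**Assumption A (sparse LPN).** For some $\alpha\in(0,1/5]$, the problem is hard with $\lfloor n^{1+\alpha}\rfloor$ samples, $\eta=n^{-\alpha}$, and $\mathcal D$ uniform on vectors with exactly three ones.

**Assumption B($\delta$) (LPN), for $0<\delta<1$.** The problem is hard with any polynomial number of samples, $\eta=n^{-\delta}$, and $\mathcal D$ uniform on $\{0,1\}^n$.

Assumptions of both kinds appear in Alekhnovich (2003), whose cryptosystem uses $\delta$ near $1/2$. Applebaum et al. (2010) use three-variable equations with about $n^{1.4}$ samples and noise rate $n^{-0.2}$.

## 5. Useful Methods

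### 5.1 Sequences That Query the Digits of Weights

Let $g=\lfloor d/2\rfloor$. Fix a number of stages $N$ and a block length $m$ with $gNm\le T$. Given values $v_{\ell,i}\in[2^m]$ for $1\le\ell\le N$ and $1\le i\le g$, define scales and *target weights*
$$\lambda_\ell=2^{m(N-\ell)},\qquad \theta_i=\tfrac12+\sum_{\ell=1}^N\lambda_\ell v_{\ell,i}.$$

Stage $\ell$ visits the targets in order. It spends $m$ rounds on target $i$, one for each bit $j=m-1,\dots,0$ of $v_{\ell,i}$. The label is $y=1$ if that bit is one, and $y=-1$ otherwise. The *threshold* and *offset* of the round are
$$\tau=2^{j+1}\lfloor v_{\ell,i}/2^{j+1}\rfloor+2^j,\qquad u=\sum_{r<\ell}\lambda_rv_{r,i}+\lambda_\ell\tau. \tag{1}$$
The threshold depends only on bits above $j$, and $y=1$ exactly when $v_{\ell,i}\ge\tau$.

Since $\sum_{r>\ell}\lambda_r(2^m-1)=\lambda_\ell-1$, we have
$$\theta_i-u\in\lambda_\ell(v_{\ell,i}-\tau)+\big[\tfrac12,\ \lambda_\ell-\tfrac12\big],$$
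and therefore
$$y(\theta_i-u)\ge\tfrac12. \tag{2}$$

Suppose that a single vector $w\in\mathbb Z^g$ satisfies $\langle w,\phi\rangle=-u$ in each round, for some $\phi\in\{0,1\}^g$ with at most $s-1$ ones. We present the example $x=(\mathbf e_i,\phi)$, padded with a zero if $d$ is odd. By (2), the comparator $\theta^*=4(\theta_1,\dots,\theta_g,w)$ has margin at least $2$. Its loss in the round is at most $\log(1+e^{-2})<0.127$.

### 5.2 Pseudorandom Blocks with a Linear Description

Let $A\in\{0,1\}^{g\times n}$ have independent rows from $\mathcal D$, each with at most $k$ ones. Draw $\sigma$ uniformly from $[2^m]^n$. Draw $\nu\in[2^m]^g$ with independent $\mathrm{Bernoulli}(\eta)$ bits. Define $v$ and $c$ by the integer identity
$$A\sigma+\nu=v+2^mc,\qquad v\in[2^m]^g. \tag{3}$$
Each *carry* $c_i$ lies in $\{0,\dots,k\}$.

**Lemma 1.** *Suppose a circuit of size $S$ distinguishes $(A,v)$ from $(A,U)$ with advantage at least $1/100$, where $U$ is independent and uniform on $[2^m]^g$. Then a circuit of size $\mathrm{poly}(S,g,n,m)$ has advantage above $1/2$ against LPN with $Cgm^2$ samples, where $C$ is an absolute constant.*

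The proof is in Appendix A.

We use one matrix $A$ throughout, and an independent pair $(\sigma_\ell,\nu_\ell)$ in each stage. Equation (3) defines $v_\ell$ and $c_\ell$. Put $\Sigma_\ell=\sum_{r<\ell}\lambda_r\sigma_r$. If $a$ is row $i$ of $A$, the offset in (1) becomes
$$u=\langle a,\Sigma_\ell\rangle+\sum_{r<\ell}\lambda_r\big(\nu_{r,i}-2^mc_{r,i}\big)+\lambda_\ell\tau. \tag{4}$$
The entries of $\Sigma_\ell$ will be stored in the weights, so an example need not describe them. Also, (4) involves neither the carry nor the noise of the current stage.

### 5.3 From Encoders to Regret

The *state* of a round consists of $\ell$, $a$, $\tau$, and the earlier carries and noise values $(c_{r,i},\nu_{r,i})_{r<\ell}$.

**Definition 2.** An *$(N,m)$-encoder* consists of a test and a map, both computable in size $d^{O(1)}$, with the following properties.

1. The test reads the noise history $(\nu_{r,i})_{r<\ell}$. For each $\ell$, it declares this history *live* with probability at least $1/2$.
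2. The map sends each state with a live history to a vector $\phi\in\{0,1\}^g$ with at most $s-1$ ones.
3. For all secrets $\sigma_1,\dots,\sigma_N$, some $w\in\mathbb Z^g$ satisfies $\langle w,\phi\rangle=-u$ for every such state, with $u$ as in (4), and $4\max\{\|w\|_\infty,2^{Nm}\}\le B$.

**Theorem 3.** *Suppose an $(N,m)$-encoder exists and $gNm\le T$. If an algorithm of circuit size $S$ has $\mathcal R(\mathcal A)<gNm/10$, then a circuit of size $\mathrm{poly}(S,d,n)$ has advantage above $1/2$ against LPN with $Cgm^2$ samples.*

The proof is in Appendix B. It remains to construct encoders with $Nm$ as large as possible.

## 6. Regret Lower Bounds

The following is the main result.

**Theorem 4.** *Every efficient algorithm $\mathcal A$ satisfies the following for all large $d$.*

*(a) Under Assumption A, if $4\le s\le d^{\alpha/10}$, then*
$$\mathcal R(\mathcal A)=\Omega\big(d\min\{\log B,\ H^2\}\big).$$

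*(b) Under Assumption B($\delta$), if $s\ge d^\rho$ for a fixed $\rho>0$, then*
$$\mathcal R(\mathcal A)=\Omega\big(d\min\{\log B,\ s^{1+\delta},\ d\}\big).$$

*(c) Under Assumption B($\delta$), if $s\ge d^\rho$ for a fixed $\rho>1/(1+\delta)$, then*
$$\mathcal R(\mathcal A)=\Omega\big(d\min\{\log B,\ d\log d\}\big).$$

*The implied constants depend only on $\alpha$, $\delta$ and $\rho$.*

In part (a), each carry takes two bits. Lookup tables let each active feature describe $\Theta(\log d)$ bits, so both $N$ and $m$ can be of order $H$. In part (b), the rows of $A$ have length of order $s$. The limiting resource is the number $\eta Nm$ of noise bits that an example must list. Part (c) packs $\Theta(\log d)$ digits into each auxiliary weight. The encoders are given in Appendix C.

The hard sequences do not depend on the predictions of the algorithm. The LPN noise enters the weights, and every queried label agrees with the comparator. Hence the result also applies to noiseless classification.

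**Corollary 5.** *Under the same hypotheses, the bounds of Theorem 4 hold for the worst-case expected number of mistakes of any efficient online classifier. This is so even on sequences in $\mathcal X$ that are separated with margin $2$ by an integer vector with $\|\theta^*\|_\infty\le B$.*

For comparison, halving makes $O(dH)$ mistakes on every separable sequence. Using uniformly random blocks in Section 5.1 gives the unconditional baseline, proved in Appendix D.

**Theorem 6.** $\mathcal R^*=\Omega(d\min\{\log B,H\})$.

## 7. Regret Upper Bounds for Bayesian Methods

The upper bounds combine standard arguments. We prove them in Appendix E, because the running time must remain polynomial even when $B$ is exponential or infinite.

**Theorem 7.** *(a) A Bayesian mixture over a finite set of experts has regret at most*
$$1+d\log(e|\mathcal X|T/d)=O(dH).$$

*(b) Let $B'=\min\{B,dTs^d\}$. A randomized polynomial-time algorithm has regret at most*
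$$d\log(2B'sT)+7=O\big(d\min\{\log B,\ d\log s\}\big).$$

Theorems 6 and 7 show that $\mathcal R^*=\Theta(d\min\{\log B,H\})$. Under the assumptions of Table 1, there are thus three regions of $B$.

1. While $\log B=O(H)$, the efficient mixture is minimax up to a constant.
2. Beyond that point the minimax regret is constant in order, but the best efficient regret remains $\Theta(d\log B)$. This continues at least until $\log B$ reaches $H^2$ for small $s$, and $\min\{s^{2-\varepsilon},d\}$ for larger $s$.
3. If $s\ge d^{1/2+\varepsilon}$, the growth continues until $\log B$ is of order $d\log d$, and then stops.In the last case, the mixture is optimal among efficient algorithms for every $B$, although it makes essentially no use of sparsity.

## 8. Conclusions

With sparse binary features, richness in the information-theoretic sense does not determine the regret that can be achieved in polynomial time. Under LPN, a weight whose statistical cost is $H$ can cost an efficient algorithm about $H^2$. Consequently, no efficient multidimensional analogue of the Krichevsky–Trofimov estimator is minimax, even with four active features.

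The separation needs superpolynomial weights, and Theorems 6 and 7 show that this is unavoidable. We have not determined the efficient regret when $s$ is below $\sqrt d$ and $\log B$ is much larger than $H^2$. For $s=4$ and $B=\infty$, it lies between $d\log^2d$ and $d^2$.

## Appendix A. Proof of Lemma 1

Write $\sigma^{(j)},\nu^{(j)},v^{(j)}$ for the vectors of bits in position $j$, with position $0$ least significant. By (3),
$$v^{(j)}\equiv A\sigma^{(j)}+\nu^{(j)}+\xi^{(j)}\pmod 2,\qquad 
\xi^{(j)}=\Big\lfloor 2^{-j}\sum_{q<j}2^q\big(A\sigma^{(q)}+\nu^{(q)}\big)\Big\rfloor .$$
The vector $\xi^{(j)}$ depends only on $A$ and on positions below $j$.

For $0\le j\le m$, let $P_j$ be the law of $(A,v)$ after all bits in positions $j$ and above are replaced by independent fair bits. Then $P_0$ is the law of $(A,U)$, and $P_m$ is the law of $(A,v)$. For some $j$, the given circuit therefore distinguishes $P_j$ from $P_{j+1}$ with advantage at least $\Delta=1/(100m)$.

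Given $g$ samples $(A,z)$, draw the secret and noise bits in positions below $j$. Compute the corresponding bits of $v$, and $\xi^{(j)}$. Put $z+\xi^{(j)}\bmod2$ in position $j$, and fill the higher positions with fair bits. LPN samples produce $P_{j+1}$, and reference samples produce $P_j$. This gives a test on $g$ samples with advantage at least $\Delta$.

To amplify it, take $Q=\lceil16/\Delta^2\rceil$ batches of $g$ samples. In each batch, add $A\sigma'$ to $z$ modulo $2$, with a fresh uniform $\sigma'$. In the LPN case, the batches now have independent uniform secrets. They are therefore i.i.d. in both cases.

Run the test on each batch, and compare the average outcome with the midpoint of the two acceptance probabilities. By Chebyshev's inequality, each error probability is at most $1/(Q\Delta^2)\le1/16$. The comparison threshold can be built into the circuit, and the auxiliary randomness can be fixed by averaging. ∎

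## Appendix B. Proofs of Theorem 3 and Corollary 5

**Proof of Theorem 3.** Generate the blocks as in Section 5.2 and the rounds as in Section 5.1. In a live round, present $(\mathbf e_i,\phi)$ and the queried label. In every other round, including the last $T-gNm$ rounds, present $x=0$ and an independent fair label. Such a round contributes nonnegative expected regret.

By Definition 2, all examples lie in $\mathcal X$ and $\|\theta^*\|_\infty\le B$. In each live round, $\theta^*$ loses less than $0.127$.

Let the *guess* of $\mathcal A$ be its more probable label, with a fixed rule for ties. A wrong guess costs at least $\log2$. Choose a round of stage $\ell$ uniformly at random. Let $\pi_\ell\ge1/2$ be the probability that it is live. Let $q_\ell$ be the probability that it is live and the guess is wrong. Then
$$\mathcal R(\mathcal A)\ge gm\sum_{\ell=1}^N\big(q_\ell\log2-0.127\,\pi_\ell\big).$$
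If $q_\ell\ge\pi_\ell/2-1/100$, the $\ell$th summand exceeds $1/10$. The hypothesis on $\mathcal R(\mathcal A)$ therefore gives a stage with
$$q_\ell<\pi_\ell/2-1/100. \tag{5}$$

Fix this stage, and consider the following test on an input $(A,V)$.

1. Draw $(\sigma_r,\nu_r)$ for $r<\ell$, and compute their blocks and carries.
2. Set $v_\ell=V$, and generate the examples and labels of stages $1,\dots,\ell$.
3. Run $\mathcal A$ on them, and choose a uniform round of stage $\ell$. Accept if it is live and the guess is wrong.

Step 2 is possible because a state in stage $\ell$ contains only $\ell$, a row of $A$, earlier carries and noise, and a threshold computed from $V$. The test needs neither $\sigma_\ell$, $\nu_\ell$, $c_\ell$ nor the comparator.

If $V$ is generated by (3), the test accepts with probability $q_\ell$. Suppose instead that $V$ is uniform. Each live label in stage $\ell$ is then a fair bit given $A$, the past and the current example, since a threshold uses only higher bits. Liveness depends only on earlier stages. So the test accepts with probability exactly $\pi_\ell/2$.

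By (5), its advantage exceeds $1/100$, and Lemma 1 applies. ∎

**Proof of Corollary 5.** Delete all rounds that are not live. The remaining sequence is separated with margin $2$ by the integer vector $\theta^*$. The test above knows which rounds are deleted, so the same argument applies to a classifier run on this sequence. Unless LPN is broken, every stage has $q_\ell\ge1/4-1/100$. The expected number of mistakes is then at least $gNm/5$. Now use the encoders of Appendix C. ∎

## Appendix C. Proof of Theorem 4

Each part constructs an encoder with $d=n^{O(1)}$, $n\le d$ and $Nm=O(d\log d)$, so that $gNm\le T$. If an efficient algorithm had regret below $gNm/10$ for infinitely many $d$, Theorem 3 would contradict the assumption for infinitely many $n$. Unused coordinates receive weight zero. We use throughout that $0\le\Sigma_{\ell,j}<2^{Nm}$.

### C.1 Part (a)

Set
$$n=\lceil d^{1-\alpha/4}\rceil,\qquad h=\Big\lfloor\frac{\alpha}{10}\log_2d\Big\rfloor,\qquad 
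N=m=\min\Big\{\Big\lfloor\frac{(s-3)h}{3}\Big\rfloor,\ \Big\lfloor\frac{\sqrt{\log_2B}}2\Big\rfloor\Big\}.$$
Since $s-3\ge s/4$, we have $Nm=\Omega(\min\{H^2,\log B\})$.

Also, $Nm=O(d^{\alpha/5}\log^2d)$. For large $d$, this gives
$$\eta Nm=o(1),\qquad Cgm^2\le d^{1+\alpha/2}\le n^{1+\alpha}.$$
Thus Assumption A covers the required number of samples. Declare a noise history live if it is entirely zero. This has probability at least $1-\eta Nm\ge1/2$.

Each carry lies in $\{0,1,2,3\}$. Write the earlier carries and the threshold as one string of $2N+m$ bits, with zeros in the unused carry positions. Since $2N+m\le(s-3)h$, we can split the string into chunks $z_1,\dots,z_{s-3}$ of at most $h$ bits each.

For fixed $\ell$, the last two terms of (4) are linear in these bits. Hence, in a live state,
$$u=\langle a,\Sigma_\ell\rangle+\sum_{q=1}^{s-3}f_{\ell,q}(z_q),$$
for fixed integer-valued functions with $|f_{\ell,q}|\le6\cdot2^{Nm}$.

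Use three disjoint families of coordinates:

| Index | Weight |
|---|---|
| $(\ell,j)$, with $j\le n$ | $-\Sigma_{\ell,j}$ |
| $(\ell,j,z)$, with $j\le n$ | $-\Sigma_{\ell,j}-f_{\ell,1}(z)$ |
| $(\ell,q,z)$, with $2\le q\le s-3$ | $-f_{\ell,q}(z)$ |

Let the ones of $a$ be at $j_1<j_2<j_3$. Activate $(\ell,j_1)$ and $(\ell,j_2)$ in the first family, $(\ell,j_3,z_1)$ in the second, and every $(\ell,q,z_q)$ in the third. These are $s-1$ coordinates, and their weights sum to $-u$.

The total number of coordinates is at most
$$N(2n+s)2^h=O(d^{1-\alpha/20}\log d)\le g.$$
Finally, $\|w\|_\infty\le7\cdot2^{Nm}$ and $28\cdot2^{Nm}\le28B^{1/4}\le B$. ∎

### C.2 Part (b)

Set $n=\lfloor s/4\rfloor$, $\eta=n^{-\delta}$, and
$$b=\min\{\log_2B,\ s/\eta,\ d\},\qquad m=\min\{n,\lfloor b/32\rfloor\},\qquad N=\lfloor b/(32m)\rfloor.$$
For large $d$, we have $b/64\le Nm\le b/32$. Either $m=n$ or $N=1$, so $(N-1)n\le Nm$.

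Declare a noise history live if it contains at most $4\eta Nm$ one-bits. By Markov's inequality, this has probability at least $3/4$.

Use three disjoint families of coordinates:

| Purpose | Index | Weight |
|---|---|---|
| Secrets | $(\ell,j)$, with $2\le\ell\le N$, $j\le n$ | $-\Sigma_{\ell,j}$ |
| Carries | $(r,c)$, with $r<N$, $1\le c\le n$ | $2^m\lambda_rc$ |
| Bits | $(r,j)$, with $r\le N$, $j\in[m]$ | $-\lambda_r2^j$ |

There are at most $3Nm\le g$ coordinates. Activate:

- the secret coordinates of stage $\ell$ selected by $a$ (none if $\ell=1$, since $\Sigma_1=0$);
- one carry coordinate for each nonzero earlier carry;
- the bit coordinates of the earlier noise values and of $\tau$.

The noise uses stages $r<\ell$ and the threshold uses stage $\ell$, so no coordinate is needed twice. By (4), the active weights sum to $-u$.

Since $\eta n\ge1$, we have $N-1\le Nm/n\le s/32$. The number of active coordinates is therefore at most
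$$n+(N-1)+4\eta Nm+m\le\frac s4+\frac s{32}+\frac s8+\frac s4\le s-1.$$
Finally, $\|w\|_\infty\le n2^{Nm}$, and $4n2^{Nm}\le dB^{1/32}\le B$. As $s/\eta=\Theta(s^{1+\delta})$, the bound follows. ∎

### C.3 Part (c)

If $\log_2B\le d$, part (b) suffices. Otherwise, let $b=\min\{\log_2B,d\log_2d\}\ge d$. We keep the secret and carry coordinates of C.2. There are now too many bit positions to give each its own coordinate, so we replace the third family.

**Parameters.** We may assume $\rho<1$. Since $\rho\delta>1-\rho$, we can choose $\beta<\rho$ and $\varepsilon>0$ with
$$5\varepsilon<\min\{\rho-\beta,\ \beta\delta-(1-\rho)\}. \tag{6}$$
Set
$$n=\lceil d^\beta\rceil,\quad h=\lfloor\varepsilon\log_2d\rfloor,\quad p=2^h,\quad M=\lfloor d^{\rho-3\varepsilon}\rfloor,\quad m=Mh.$$
Also set $J=\lceil2/\varepsilon\rceil$ and $\kappa=\varepsilon/(16J)$.

Let $N$ be the largest multiple of $p^2$ with $Nm\le\kappa b$. Since $p^2m=o(d)$, we have $Nm\ge\kappa b/2$ for large $d$. Since $h\ge\frac\varepsilon2\log_2d$,
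$$2JNM\le d/4,\qquad N=O(d^{1-\rho+3\varepsilon}). \tag{7}$$

**Representing one digit.** Write the noise values and thresholds in base $p$. Digit $q\in[M]$ of stage $r$ has place value $\lambda_rp^q$.

For each $q$, divide the stages into groups of $p^2$. Identify each group with the affine plane over the field with $p$ elements. Each point $P$ of a plane then has a place value $\mu_P$.

Give each point a coordinate of weight $\mu_P$. Give each of the $p^2$ nonvertical lines $\Lambda$ a coordinate of weight $-\sum_{Q\in\Lambda}\mu_Q$. A line through $P$, together with its other $p-1$ points, has total weight $-\mu_P$.

There are $p$ nonvertical lines through $P$, and they meet only at $P$. By using $z$ of them, we represent $-z\mu_P$ for any $z\in[p]$ with fewer than $p^2$ distinct coordinates.

Make $J$ copies of the coordinates of every plane. Any $J$ digits of one plane can then be represented at once. By (7), this uses at most $d/4$ coordinates.

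**Live histories.** Declare a history live if it has at most $4\eta Nm$ one-bits in total, and fewer than $J$ one-bits in each plane.

A plane covers $p^2h$ bits, and (6) gives $\eta p^2h\le d^{-\varepsilon}$ for large $d$. There are at most $d$ planes. The second condition therefore fails with probability at most $d(\eta p^2h)^J\le1/d$. A history is live with probability at least $3/4-1/d\ge1/2$.

The threshold has at most one digit in each plane. So a live state has at most $J$ nonzero digits in each plane, and all of them can be represented. Together with the secret and carry coordinates, their weights sum to $-u$.

**Dimension, sparsity and norm.** By (6) and (7), the secret and carry coordinates number at most $2Nn=o(d)$. The total is thus at most $g$.

The number of active coordinates is at most
$$n+N+p^2(M+4\eta Nm)=O\big(d^\beta+d^{1-\rho+3\varepsilon}+d^{\rho-\varepsilon}+d^{1-\beta\delta+2\varepsilon}\log d\big).$$
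Each term is $o(d^\rho)$ by (6). For the second term, use $1-\rho+3\varepsilon<\beta\delta<\rho$.

The place values on a line are distinct powers of two below $2^{Nm}$, so their sum is below $2^{Nm}$. Hence $\|w\|_\infty\le n2^{Nm}$. Since $b\ge d$, we have $4n2^{Nm}\le4n2^{\kappa b}\le2^b\le B$. ∎

## Appendix D. Proof of Theorem 6

Set
$$m=\max\Big\{1,\Big\lfloor\tfrac12\log_2\tfrac ds\Big\rfloor\Big\},\qquad 
N=\min\Big\{\Big\lceil\frac s8\Big\rceil,\ \Big\lfloor\frac{\log_2B}{2m}\Big\rfloor\Big\}.$$
Then $1\le N\le s/4$ and $Nm=\Omega(\min\{H,\log B\})$.

In Section 5.1, draw all the values $v_{\ell,i}$ independently and uniformly. Use one coordinate of weight $-\lambda_rz$ for each pair $(r,z)$ with $r\le N$ and $z\in[2^m]$. Their number is
$$N2^m\le\frac s4\max\{2,\sqrt{d/s}\}\le\frac d2.$$
To represent $-u$, activate $(r,v_{r,i})$ for $r<\ell$, and $(\ell,\tau)$. This uses at most $N\le s-1$ coordinates. Also, $\|\theta^*\|_\infty\le4\cdot2^{Nm}\le4\sqrt B\le B$.

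Each label is a fair bit given the past and the current example. Every algorithm therefore has expected loss at least $\log2$ per round, while $\theta^*$ loses less than $0.127$. Padding as in Appendix B gives $\mathcal R^*\ge gNm/2$. ∎

## Appendix E. Proof of Theorem 7

**Part (a).** For each $\theta$, let
$$j_\theta(x)=\Big\lfloor\frac{T}{1+e^{-\langle x,\theta\rangle}}\Big\rfloor\in[T].$$
The associated expert assigns probability $(j_\theta(x)+1)/(T+1)$ to the label $1$, and $(T-j_\theta(x))/(T+1)$ to the label $-1$. Each is at least $T/(T+1)$ times the probability assigned by $\theta$. The total loss of the expert is thus at most $L(\theta,S_T)+1$.

The expert is determined by which of the inequalities
$$\langle x,\theta\rangle-\log\frac{j}{T-j}\ge0,\qquad x\in\mathcal X,\quad 1\le j<T,$$
hold. The nonnegativity sets of an affine space of functions of dimension $d$ have VC dimension at most $d$ (Wenocur and Dudley, 1981). By Sauer's lemma, there are at most $(e|\mathcal X|T/d)^d$ experts. Their uniform mixture gives the bound.

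**Part (b), bounding the comparator.** We first replace any $\theta$ by a vector with $\|\theta'\|_\infty\le dTs^d$, increasing the loss by at most $1$.

We may assume $L(\theta,S_T)\le T\log2$, since otherwise $\theta'=0$ works. Then every margin $y_t\langle x_t,\theta\rangle$ is at least $-T$. Let $z_t=\min\{y_t\langle x_t,\theta\rangle,T\}$, so that $|z_t|\le T$.

The polyhedron $\{\theta':y_t\langle x_t,\theta'\rangle\ge z_t\text{ for all }t\}$ is nonempty. A minimal face of it is the solution set of $r\le d$ independent tight constraints. Choose $r$ independent columns of this system, and set the other variables to zero. The determinant is a nonzero integer, and every cofactor is at most $s^{d/2}$ in absolute value by Hadamard's inequality. Cramer's rule gives a point of the polyhedron with $\|\theta'\|_\infty\le dTs^d$. Its loss is at most $L(\theta,S_T)+Te^{-T}\le L(\theta,S_T)+1$.

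**The mixture.** Use the uniform prior on $K=[-2B',2B']^d$. Around any comparator of norm at most $B'$, the cube of radius $1/(sT)$ has prior mass $(2B'sT)^{-d}$. On this cube, the total loss exceeds that of the comparator by at most $1$. Including the replacement above, the exact mixture has regret at most $d\log(2B'sT)+2$.

**Implementation.** The predictions are ratios of integrals $Z(S)=\int_Ke^{-L(\theta,S)}d\theta$, for sequences $S$ of length at most $T$. We reduce these to volumes and apply the theorem of Dyer et al. (1991). It applies to a convex body given by a weak membership oracle and by inscribed and circumscribed balls. It estimates the volume to relative error $\zeta$, with failure probability $\zeta'$, in time polynomial in the dimension, the encoding length of the balls, $1/\zeta$ and $\log(1/\zeta')$.

Integrating near the origin gives $Z(S)\ge(2/(sT))^de^{-T-1}$. Put
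$$G=T+1+d\log(2B'sT)+\log(8T),\qquad Q=\lceil8TG^2\rceil.$$
The region where $L(\theta,S)>G$ contributes at most $Z(S)/(8T)$.

For $z\ge0$, we have $(1-z/Q)_+^Q\le e^{-z}$. For $0\le z\le G$, we also have $(1-z/Q)^Q\ge e^{-z-1/(8T)}$. Consequently the convex body
$$\big\{(\theta,\omega)\in K\times\mathbb R^Q:\ 0\le\omega_j\le1-L(\theta,S)/Q\ \text{ for all }j\big\}$$
has volume between $e^{-1/(2T)}Z(S)$ and $Z(S)$.

This body contains the ball of radius $1/(4sT)$ about $(0,\frac12\mathbf 1)$. It lies in the concentric ball of radius $2B'd+Q$. Weak membership can be decided in polynomial time, and $\log B'$ is polynomial in $d$. We can therefore estimate $Z(S)$ within a factor $e^{\pm1/T}$ in polynomial time, with failure probability at most $1/(2T^2)$.

In each round, estimate $Z$ for both possible labels and normalize. Then mix the result with the uniform distribution, giving the latter weight $1/T$. If both estimates succeed, the extra loss over the exact mixture is at most $2/T-\log(1-1/T)\le4/T$. Otherwise, the loss is at most $\log(2T)$. The total expected extra loss is at most $4+\log(2T)/T\le5$. ∎
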